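# Feature Binding by an Excitatory Two-Stage Neuron Has a Sharp Threshold in the Gain of Its S-Shaped Dendrites

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary models of dendritic computation contrast saturating sub-units, which never sum supra-linearly, with spiking sub-units, which are silent below threshold. Measured dendritic spikes lie in between: they exceed the arithmetic sum of their inputs by a finite factor, which we call the gain. We ask how much gain is needed for spikes to keep their computational advantage. We study a two-stage neuron with non-negative weights and S-shaped sub-units. First, we prove a sharp threshold for binding $m\ge4$ objects, each made of two features of its own. If the gain for two simultaneous inputs exceeds $m/2$, then $2m$ sub-units suffice. If it is at most $m/2$, more than $2^{m-2}-2^{\lceil m/2\rceil}$ are necessary, and this bound is asymptotically exact at the threshold. Second, we show that every fixed increase in the gain for many simultaneous inputs, however small, saves exponentially many sub-units on some Boolean function. Third, if this gain is at most $\gamma$ and each somatic spike can be triggered by $k$ sub-units, then a neuron with $n$ inputs can be pruned to $\lceil\gamma\rceil kn$ sub-units. In this model, the advantage of a dendritic spike is thus limited by its size.

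## Author Summary

A neuron that detects several objects should fire when both features of one object are present, and ignore mixtures of features from different objects. An idealized spiking dendrite makes this easy, because one branch can be assigned to each object. Real branches also respond weakly to a lone feature, and these weak responses add up at the soma. One might hope to correct this with a few extra branches or better weights. We prove that, in a two-stage neuron with S-shaped dendrites and no inhibition, one cannot. For twenty objects, twenty branches are enough if each amplifies its input slightly more than tenfold. At tenfold, every design needs over a quarter of a million.

## Introduction

Non-linear summation in dendrites lets a neuron act as a two-layer network [2,3]. Cazé, Humphries and Gutkin [1] showed that both spiking and saturating sub-units allow such a neuron to compute every positive Boolean function. They also found that the two types work differently. Spiking sub-units support a local strategy based on the disjunctive normal form (DNF), in which one sub-unit triggers the soma. Saturating sub-units cannot use this strategy, but support a global one based on the conjunctive normal form (CNF).

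The difference matters most for the feature binding problem (FBP) [1,4]. With $m$ objects, the DNF architecture uses $m$ spiking sub-units, whereas the CNF architecture uses $2^m$ saturating ones [5]. These counts concern two particular architectures and two extreme activation functions. In recordings, the measured excitatory post-synaptic potential (EPSP) exceeds the expected one only by a finite factor [3], whereas for the spiking function of [1] this factor is infinite. Intermediate shapes have been studied for the storage of random patterns [6,7], and sub-linear dendrites have been tested on the four-variable FBP in detailed simulations [8]. To our knowledge, no study has asked where between the two extremes the advantage of spikes appears.

We address three questions. (1) How much supra-linearity does a neuron need to bind $m$ objects with few sub-units? (2) Can extra sub-units make up for a slightly weaker spike? (3) How local can a computation be when spikes are of finite size?

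The first answer is a discontinuity, located exactly for every S-shaped activation function. Our lower bound allows arbitrary non-negative weights and a different activation function in every sub-unit. It therefore extends the count of [5] from one architecture to all two-stage architectures, and from saturating dendrites to all S-shaped dendrites below the threshold. The other two answers describe a continuum of exponentially separated models, and a limit on local strategies at every finite gain.

## Modelling graded supra-linear summation

We use the two-stage neuron of [1], with $N$ sub-units and input $X\in\{0,1\}^n$. It fires when

$$F(X)=\sum_{j=1}^N D_j(W_j\cdot X)\ \ge\ \Theta. \tag{1}$$

The weights are non-negative reals. Each activation function $D_j$ is non-decreasing, with $D_j(0)=0$. A linear sub-unit counts as one of the $N$.

An activation function $D$ is **S-shaped** if it has a knee $\theta\in[0,\infty)$ such that:

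- $D(u)/u$ is non-decreasing on $(0,\theta]$;
- the function $\hat D$, obtained by replacing the graph of $D$ over $[0,\theta]$ with its chord, is concave.

Thus $D\le\hat D$, with equality beyond the knee. This class contains all concave functions, both functions of [1], and all bounded continuous curves that are first convex and then concave (see Materials and Methods).

We define the **two-site gain** and the **many-site gain** as the largest ratios of measured to expected EPSP:

$$\rho(D)=\sup_{a,b\ge0}\frac{D(a+b)}{D(a)+D(b)},\qquad \gamma(D)=\sup_{k\ge1,\ a_i\ge0}\frac{D(a_1+\dots+a_k)}{D(a_1)+\dots+D(a_k)}.$$

Ratios $0/0$ are ignored. The two-site gain is the quantity probed by the paired stimulations in Figure 1A–B of [1]. We have $1\le\rho\le\gamma$, and both equal 1 for concave functions.

Our main example is linear up to a threshold and then jumps to a plateau, as in [6]:

$$D_g(u)=\begin{cases}hu/(g\theta)&\text{if }u<\theta,\\ h&\text{if }u\ge\theta.\end{cases}$$

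Both of its gains equal $g$. At $g=1$ it is the saturating function of [1], and at $g=\infty$ it is the spiking one. A smooth example is the Hill function $u^d/(1+u^d)$ with $d\ge1$, whose two-site gain is $2^{d-1}$.

In the problem $\mathrm{FBP}_m$, object $i$ has two features $x_i,x_i'$, and is **complete** when both are active. The neuron must fire exactly when some object is complete. The FBP of [1] is the case $m=2$. A **decoy** is an input with exactly one active feature from each object. Every input without a complete object lies below one of the $2^m$ decoys.

## Results

### The gain needed to bind $m$ objects

**Above the threshold, two sub-units per object are enough.**

*Proposition 1.* If $\rho(D)>m/2$, then $2m$ sub-units with activation function $D$ compute $\mathrm{FBP}_m$. For $D_g$ with $g>m/2$, and for the Hill function with $2^d>m$, $m$ sub-units suffice.

*Proof.* Choose $a,b$ with $2D(a+b)>m\,(D(a)+D(b))$. Give object $i$ the sub-units $D(ax_i+bx_i')$ and $D(bx_i+ax_i')$, and set $\Theta=2D(a+b)$. A complete object contributes $\Theta$. An incomplete one contributes at most $D(a)+D(b)<\Theta/m$. In the two examples we can take $a=b$, so one sub-unit per object is enough after halving $\Theta$. ∎

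**At or below the threshold, exponentially many sub-units are needed.** When this construction fails, no moderately larger neuron can replace it, even approximately.

*Proposition 2.* Let $m\ge4$. Suppose a neuron (Eq. 1) has $N$ S-shaped sub-units, each of two-site gain at most $m/2$. If it fires for every complete object presented alone, and fires for $E$ decoys, then

$$E+2N>2^{m-1}-2^{\lceil m/2\rceil+1}. \tag{2}$$

In particular, computing $\mathrm{FBP}_m$ requires $N>2^{m-2}-2^{\lceil m/2\rceil}$.

*Proof.* Call a decoy *weak* for a sub-unit if it gives that sub-unit less input than every single complete object does. Each sub-unit has at most two weak decoys (Lemma 1).

Group the decoys into complementary pairs. Discard each pair in which a member fires the neuron or is weak for some sub-unit. The remaining set $G$ has at least $2^m-2(E+2N)$ elements.

If Eq. 2 fails, then $|G|\ge2^{\lceil m/2\rceil+2}$. By Lemma 2, the mean output of each sub-unit over $G$ is then at least its mean output over the $m$ single objects. Summing over sub-units, the mean of $F$ over $G$ is at least $\Theta$. This is impossible, because no member of $G$ fires the neuron. ∎

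Such a neuron with $o(2^m)$ sub-units therefore responds to at least a fraction $1/2-o(1)$ of the decoys. With Hill sub-units, the transition occurs exactly at the coefficient $d=\log_2m$.

**The bound is asymptotically exact at the threshold.** For any gain between 1 and $m/2$, the order $2^m$ is attained by saturating sub-units in the CNF architecture. Near the threshold, the leading constant and the whole trade-off between errors and sub-units are attained too.

*Proposition 3.* Let $m\ge4$, $(m-1)/2<g\le m/2$ and $0\le k\le2^{m-2}$. Some neuron with $m+k$ sub-units of type $D_g$ fires whenever an object is complete, and fires for exactly $2^{m-1}-2k$ decoys. For $k=2^{m-2}$ it computes $\mathrm{FBP}_m$.

*Proof.* Take $m$ sub-units with $\theta=2$ and $h=1$, whose total output is

$$L=D_g(2x_1)+\sum_{i=2}^m D_g(x_i+x_i')\le m.$$

Since $(m-1)/(2g)<1$, we have $L\ge1$ exactly when $x_1=1$ or some object $i\ge2$ is complete. This includes $2^{m-1}$ decoys.

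For a choice of features $z_i\in\{x_i,x_i'\}$, $3\le i\le m$, define a *veto* sub-unit with $\theta=2$, $h=2m$ and input

$$2x_1'+x_2+x_2'+2\sum_{i=3}^m z_i.$$

Add $k$ distinct vetoes and set $\Theta=1+2mk$. A veto that is off its plateau outputs at most $m$. Hence the neuron fires exactly when $L\ge1$ and every veto is on its plateau.

Any complete object satisfies both conditions. Each veto silences the two decoys with $x_1=1$ and all $z_i=0$, and distinct vetoes silence distinct decoys. With all $2^{m-2}$ vetoes, no decoy fires, nor does any input below a decoy. ∎

**Table 1.** Number of sub-units of type $D_g$ for $\mathrm{FBP}_m$.

| $m$ | Sufficient for $g>m/2$ | Insufficient for $g\le m/2$ | Sufficient for $g=m/2$ |
|---|---|---|---|
| 6 | 6 | 8 | 22 |
| 10 | 10 | 224 | 266 |
| 20 | 20 | 261,120 | 262,164 |

**Bounded gain gives little help when objects share features.** The partial FBP of [1] has overlapping objects. More generally, let the objects be the edges of any non-empty graph on $n$ features, and require a spike exactly when some object is complete.

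*Corollary 1.* If $N$ S-shaped sub-units of two-site gain at most $\rho$ solve this problem, then $n^{O(\rho+\log N)}$ saturating sub-units solve it. The implied constant is absolute.

*Proof.* Let $\nu$ be the number of edges in a largest induced matching. Silencing all features outside this matching leaves $\mathrm{FBP}_\nu$. By Proposition 2, either $\nu<\max(2\rho,6)$ or $N>2^{\nu-3}$. So $\nu=O(\rho+\log N)$.

An $n$-vertex graph with no induced matching of $\nu+1$ edges has $n^{O(\nu)}$ maximal independent sets [9]. The CNF has one clause for each such set, and one saturating sub-unit implements each clause [1]. ∎

### Every increase in gain can save exponentially many sub-units

For objects made of two features, a fixed gain thus gives at most a quasi-polynomial saving over saturation. This changes when firing depends on how many objects are complete.

*Proposition 4.* Let $1\le\gamma<g<\infty$. For every $m$, there is a Boolean function of $2m$ variables that is computed by $m$ sub-units of type $D_g$, but requires $e^{\Omega(m)}$ S-shaped sub-units of many-site gain at most $\gamma$. For $\gamma>1$, the number required exceeds

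$$\frac{\eta^2(1-1/\gamma)}{16}\,e^{2\eta^2m},\qquad\text{where }\eta=\frac14\Big(\frac1\gamma-\frac1g\Big). \tag{3}$$

*Proof.* The case $\gamma=1$ follows by increasing $\gamma$ slightly, so assume $\gamma>1$. Let $\ell=\lfloor m/(2g)\rfloor+1$. The function is

$$\sum_{i=1}^m D_g(x_i+x_i')\ge\ell,\qquad\text{with }\theta=2,\ h=1.$$

It is true when $\ell$ objects are complete, and false on all decoys. Suppose it is computed by $N$ S-shaped sub-units of many-site gain at most $\gamma$, with $N$ no larger than Eq. 3.

Put $q=1/(2\gamma)$ and $p=q-\eta=1/(2g)+\eta$. Let $Z$ be a random input in which each object is independently complete with probability $p$, and wholly absent otherwise. Let $A$ be the event that $Z$ has at least $\ell$ complete objects. By Hoeffding's inequality [10], $A$ fails with probability at most $\beta=e^{-2\eta^2m}$.

Lemma 3 bounds each sub-unit above by a non-negative combination of ramps $\min(u/t,1)$. It bounds the sub-unit below by the same combination of the functions $\psi(u/t)$, where $\psi$ is $D_\gamma$ with $\theta=h=1$. For each ramp, divide the weights by $t$. Write $U$ for the resulting input from a uniformly random decoy and $S$ for the input from $Z$, and take $V,\delta,\omega$ from Lemma 4.

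Call a ramp *full* if $\delta<2\beta/\eta$. For a full ramp, Lemma 4(i) gives

$$\Pr(U<1)\le\frac{2\beta}{\eta(1-1/\gamma)}.$$

Within one sub-unit the events $U<1$ are nested. Discard all decoys that belong to such an event for some full ramp. The discarded fraction $\kappa$ is at most $N$ times the last bound, so $\kappa\le\eta/8$. Let $G$ be the set of remaining decoys. We claim that every ramp satisfies

$$\mathbb E[\psi(U)\mid G]\ \ge\ \mathbb E[\min(S,1)\mid A]. \tag{4}$$

For a full ramp the left side is 1. For any other ramp, $\beta\le\eta\delta/2$. Since $0\le\min(S,1)\le\omega$, Lemma 4(ii) bounds the right side by

$$V(p)+\beta\omega\le V(q)-\eta\omega\delta/2.$$

By Lemma 4(iii), the left side is at least $V(q)-4\kappa\omega\delta\ge V(q)-\eta\omega\delta/2$. This proves Eq. 4.

Summing over ramps and sub-units, the mean of $F$ over $G$ is at least $\mathbb E[F(Z)\mid A]\ge\Theta$. So some decoy fires the neuron, a contradiction. ∎

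### Local strategies cannot exploit many sub-units of bounded gain

Call a neuron **$k$-local** if, for every input that fires it, some set of at most $k$ sub-units reaches $\Theta$ without the others. The set may depend on the input. The DNF architecture is 1-local and can make use of exponentially many spiking sub-units. Finite gain rules this out, whatever the shape of the activation functions.

*Proposition 5.* If a $k$-local neuron (Eq. 1) has $n$ inputs and all many-site gains at most $\gamma$, then all but at most $\lceil\gamma\rceil kn$ of its sub-units can be deleted without changing its Boolean function.

*Proof.* Let $K=\lceil\gamma\rceil k$ and assume $N>Kn$. For $i=1,\dots,n$ in turn, let $M_i$ consist of the $K$ sub-units, among those not yet chosen, that respond most to input $i$ alone. Let $t_i$ be the smallest of these $K$ responses. Keep only $M=\bigcup_iM_i$. Deletion creates no new spikes.

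Let $X$ fire the original neuron through a set $J$ of at most $k$ sub-units, $c$ of which were deleted. Write $\tau=\sum_{i:X_i=1}t_i$. A deleted sub-unit responds at most $t_i$ to input $i$ alone, so it responds at most $\gamma\tau$ to $X$. The loss is therefore at most $c\gamma\tau$.

Each $M_i$ has at least $K-(k-c)\ge\lceil\gamma\rceil c$ members outside $J$. If $X_i=1$, each of them responds at least $t_i$ to $X$. The sets $M_i$ are disjoint, so these members supply at least $c\gamma\tau$, and $X$ still fires the neuron. ∎

Consequently, in Proposition 4, any implementation at the lower gain has a spike that needs exponentially many sub-units to cooperate.

## Discussion

We have shown that the distinction between spiking and saturating sub-units is one end-to-end comparison along a continuous scale. For binding two-feature objects with S-shaped sub-units, the number of objects that can be handled cheaply is set by a measurable quantity: it must be less than twice the two-site gain.

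### Why the threshold lies at $m/2$

The value $m/2$ already appears in the theory of voting games. It is the critical threshold value of $\mathrm{FBP}_m$: under any linear weighting that gives each object weight at least 1, some decoy has weight at least $m/2$. The averaging over complementary sets that proves this is due to Freixas and Kurz [11] (see also [12]), and we use it at the start of Lemma 2.

That argument cannot by itself handle non-linear sub-units, since enough of them compute every positive function. The new step is that an S-shaped sub-unit below the threshold escapes the averaging only by singling out at most two decoys.

Comparing gates on a distribution of true inputs and a distribution of false inputs is a classical method for monotone threshold circuits [13]. Those results separate circuits by depth, whereas ours separate activation functions at one depth. The selection rule in Proposition 5 is related to the importance scores used to sparsify sums of submodular functions [14].

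### Ways for a neuron to escape the threshold

The absence of inhibition is essential. In the neuron of Proposition 1, subtract $(D(a)+D(b))\sum_i(x_i+x_i')$ at the soma. What remains is $2[D(a+b)-D(a)-D(b)]$ times the number of complete objects. With such feed-forward inhibition, any two-site gain above 1 binds any number of objects.

A shape assumption is also essential. The function equal to $\max(1,u)$ for $u>0$ has gain 1, but it flattens and then rises again. Give sub-unit $i$ weight 1 on object $i$ and a positive weight below $1/m^2$ on all other features. These $m$ sub-units compute $\mathrm{FBP}_m$ with $\Theta=m+1$.

Finally, a tonic input $z$ changes the effective activation function to $D(z+u)-D(z)$, which can have a larger gain. Gain should therefore be measured at the dendrite's operating point. Our proofs do not cover nested sub-units or temporal dynamics, and we have not tested the threshold in biophysical models. They suggest that a neuron binding many more objects than twice its gain relies on inhibition or on another mechanism outside this model.

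## Materials and Methods

### S-shaped activation functions and their gains

Concave functions are S-shaped with $\theta=0$. Suppose $D$ is bounded and continuous, convex on $[0,c]$ and concave on $[c,\infty)$, with $c>0$. Then $D(u)/u$ is non-decreasing on $(0,c]$. It is unimodal on $[c,\infty)$, because the sets $\{u\ge c:D(u)\ge\lambda u\}$ are intervals. A maximizer of $D(u)/u$ on $[c,\infty)$ is therefore a knee.

We have $D_1/g\le D_g\le D_1$, and $D_1$ is concave. So both gains of $D_g$ are at most $g$, and $a=b=\theta/2$ attains this value. For the Hill function,

$$D(a)+D(b)\ge\frac{a^d+b^d}{1+(a+b)^d}\ge2^{1-d}D(a+b),$$

and the ratio $D(2a)/(2D(a))$ tends to $2^{d-1}$ as $a\to0$.

### Lemmas used for the threshold

Fix one sub-unit. Let $a_i,b_i$ be its weights on $x_i,x_i'$. Put $s_i=a_i+b_i$ and $\sigma=\sum_is_i$, and order the objects so that $s_1\ge\dots\ge s_m$. Let $U(T)$ be its input from a decoy $T$. The complementary decoy $\bar T$ satisfies $U(T)+U(\bar T)=\sigma$. A decoy is weak when $U(T)<s_m$.

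**Lemma 1.** If $c$ objects have $s_i\ge u$, then at most $2^{m-c+1}$ decoys have $U(T)<u$. In particular, at most two decoys are weak.

**Proof.** If decoys $T,T'$ differ on two of these $c$ objects, then $U(T)+U(T')\ge2u$. So the decoys with $U<u$, restricted to these objects, pairwise differ in at most one place. Three distinct binary strings cannot be pairwise at distance one. There are thus at most two restrictions, each with $2^{m-c}$ extensions. ∎

**Lemma 2.** Let $m\ge4$, and let $D$ be S-shaped with $\rho(D)\le m/2$. Let $G$ be a set of at least $2^{\lceil m/2\rceil+2}$ decoys, closed under complementation and containing no weak decoy. Then

$$\frac1{|G|}\sum_{T\in G}D(U(T))\ \ge\ v:=\frac1m\sum_{i=1}^mD(s_i).$$

**Proof.** *Case 1: $\sigma<2\theta$.* We show that $D(U(T))+D(U(\bar T))\ge2v$ for every $T$.

Suppose both inputs are at most $\theta$. Since $D(u)/u$ is non-decreasing there, the response to a sum is at least the sum of the responses. Hence

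$$D(U(T))+D(U(\bar T))\ge\sum_i\big(D(a_i)+D(b_i)\big)\ge\frac2m\sum_iD(s_i)=2v.$$

Otherwise one of the two responses is at least $D(\theta)$. Since $D(s_i)\le\hat D(s_i)\le s_iD(\theta)/\theta$, we get $2v\le2\sigma D(\theta)/(m\theta)\le4D(\theta)/m\le D(\theta)$.

*Case 2: $\sigma\ge2\theta$.* Put $r=\lfloor m/2\rfloor\ge2$ and $z=s_r$, so that $z\le s_2\le\sigma/2$. Split the response as

$$D(u)=D(\min(u,z))+(D(u)-D(z))_+,$$

where $(\cdot)_+$ is the positive part. We prove the inequality for each term separately.

For the first term, fix $0<u\le z$, and let $c\ge r$ be the number of objects with $s_i\ge u$. We claim that the fraction of $G$ with $U(T)<u$ is at most $(m-c)/m$. If $c=m$, this holds because $G$ has no weak decoy. If $r\le c<m$, then Lemma 1 and $|G|\ge2^{m-r+2}$ bound the fraction by $2^{r-c-1}$, and

$$2^{r-c-1}\le\frac{m-c}{m}.$$

Indeed, this holds at $c=r$. Each step from $c$ to $c+1\le m-1$ halves the left side and multiplies the right side by at least $1/2$.

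So $\min(U(T),z)$, for $T$ uniform in $G$, stochastically dominates $\min(s_i,z)$ for uniform $i$. Since $D$ is non-decreasing, the first term satisfies the inequality.

For the second term, let $\Delta=D(\sigma/2)-D(z)\ge0$. At least half of $G$ has $U(T)\ge\sigma/2$, so the mean over $G$ is at least $\Delta/2$.

Objects with $i\ge r$ contribute zero, and those with $2\le i<r$ contribute at most $\Delta$ each. Object 1 contributes at most $2\Delta$. This is clear if $s_1\le\sigma/2$. Otherwise we use $z\le\sigma-s_1$, the concavity of $\hat D$, and $\hat D=D$ on $[\sigma/2,\infty)$:

$$D(s_1)-D(\sigma/2)\le\hat D(\sigma/2)-\hat D(\sigma-s_1)\le D(\sigma/2)-D(z)=\Delta.$$

The mean over objects is therefore at most $r\Delta/m\le\Delta/2$. ∎

### Lemmas used to separate gains

Fix $\gamma>1$. Let $\psi(u)=u/\gamma$ for $u<1$, and $\psi(u)=1$ for $u\ge1$.

**Lemma 3.** Let $D$ be S-shaped with $\gamma(D)\le\gamma$, and fix a weight vector $W$. There are finitely many $t>0$ and coefficients $\mu_t\ge0$ such that, for every value $u=W\cdot X$,

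$$\sum_t\mu_t\,\psi(u/t)\le D(u)\le\sum_t\mu_t\min(u/t,1).$$

**Proof.** Interpolate $\hat D$ linearly between $0$, $\theta$ and the values $W\cdot X>\theta$, and extend it as a constant after the last point. The result is concave and non-decreasing, with no kink in $(0,\theta)$. It therefore equals $\sum_t\mu_t\min(u/t,1)$, with all $t\ge\theta$ and $\mu_t\ge0$. It agrees with $\hat D\ge D$ at every value $W\cdot X$, which gives the upper bound.

For $u\ge\theta$, the lower bound follows from $\psi(\cdot)\le\min(\cdot,1)$ and $\hat D(u)=D(u)$. For $0<u<\theta$, the left side equals $uD(\theta)/(\gamma\theta)$. Choose an integer $k$ with $\theta/k\le u$. Then

$$\frac{D(u)}u\ge\frac{D(\theta/k)}{\theta/k}\ge\frac{D(\theta)}{\gamma\theta},$$

by the S-shape and the definition of the many-site gain. The case $u=0$ is immediate. ∎

**Lemma 4.** Fix weights $a_i,b_i$, and let $U$ be the input from a uniformly random decoy. Let $S_p=\sum_is_i\xi_i$, where the $\xi_i$ are independent Bernoulli variables of mean $p$. Put

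$$V(p)=\mathbb E\min(S_p,1),\qquad q=\frac1{2\gamma},\qquad\delta=1-V(q),\qquad\omega=\min(\sigma,1).$$

Then:

(i) $\mathbb E\,\psi(U)\ge V(q)$ and $\Pr(U<1)\le\delta/(1-1/\gamma)$.

(ii) $V(p)\le V(q)-(q-p)\,\omega\delta$ for $0\le p\le q$.

(iii) If a set $G$ contains a fraction $1-\kappa\ge1/2$ of the decoys, then $\mathbb E[\psi(U)\mid G]\ge V(q)-4\kappa\omega\delta$.

**Proof.** (i) Let $u_i\in\{a_i,b_i\}$ be the weight of the feature of object $i$ that is active in the decoy $T$. Given $T$, set $\xi_i=1$ independently with probability $u_i/(\gamma s_i)$, or with probability $q$ if $s_i=0$. Unconditionally the $\xi_i$ are independent with mean $q$, and $\mathbb E[S_q\mid T]=U/\gamma$. By Jensen's inequality,

$$\mathbb E[\min(S_q,1)\mid T]\le\min(U/\gamma,1)\le\psi(U).$$

Taking expectations gives the first claim. The second follows because $1-\psi(U)\ge1-1/\gamma$ whenever $U<1$.

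(ii) Let $S_p^{(i)}$ be the sum without its $i$th term. For $p\le q$,

$$V'(p)=\sum_i\mathbb E\min\big(s_i,(1-S_p^{(i)})_+\big)\ge\mathbb E\min\big(\sigma,(1-S_p)_+\big)\ge\omega\,(1-V(p))\ge\omega\delta.$$

Integrate from $p$ to $q$.

(iii) If $\sigma\le1/2$, then $0\le\psi(U)\le\omega$ and $\delta\ge1/2$. Conditioning on $G$ lowers the mean by at most $\kappa\omega\le2\kappa\omega\delta$, and (i) gives the claim. If $\sigma>1/2$, then $\omega\ge1/2$, and (i) gives

$$\mathbb E[1-\psi(U)\mid G]\le\frac{\delta}{1-\kappa}\le\delta+2\kappa\delta\le\delta+4\kappa\omega\delta.\qquad∎$$

## References

1. Cazé RD, Humphries M, Gutkin B (2013) Passive dendrites enable single neurons to compute linearly non-separable functions. PLoS Comput Biol 9: e1002867.
2. Poirazi P, Brannon T, Mel BW (2003) Pyramidal neuron as two-layer neural network. Neuron 37: 989–999.
3. Polsky A, Mel BW, Schiller J (2004) Computational subunits in thin dendrites of pyramidal cells. Nat Neurosci 7: 621–627.
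4. Legenstein R, Maass W (2011) Branch-specific plasticity enables self-organization of nonlinear computation in single neurons. J Neurosci 31: 10787–10802.
5. Cazé RD, Humphries M, Gutkin BS (2012) Spiking and saturating dendrites differentially expand single neuron computation capacity. Advances in Neural Information Processing Systems 25.
6. Breuer D, Timme M, Memmesheimer RM (2014) Statistical physics of neural systems with nonadditive dendritic coupling. Phys Rev X 4: 011053.
7. Lauditi C, et al. (2024) Impact of dendritic non-linearities on the computational capabilities of neurons. arXiv:2407.07572.
8. Tang Y, Jia S, Huang T, Yu Z, Liu JK (2024) Implementing feature binding through dendritic networks of a single neuron. arXiv:2405.12645.
9. Balas E, Yu CS (1989) On graphs with polynomially solvable maximum-weight clique problem. Networks 19: 247–253.
10. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58: 13–30.
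11. Freixas J, Kurz S (2014) On α-roughly weighted games. Int J Game Theory 43: 659–692.
12. Hof F, Kern W, Kurz S, Pashkovich K, Paulusma D (2018) Simple games versus weighted voting games: bounding the critical threshold value. arXiv:1810.08841.
13. Håstad J, Goldmann M (1991) On the power of small-depth threshold circuits. Comput Complexity 1: 113–129.
14. Rafiey A, Yoshida Y (2022) Sparsification of decomposable submodular functions. Proceedings of the AAAI Conference on Artificial Intelligence 36.
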